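\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Decidability of Clark's Completion for Monadic Programs\\
without Rabin's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Clark's completion gives a first-order meaning to logic programs with negation.
Haykazyan proved that its consequences are decidable when the language is
finite and monadic. More generally, he showed how to decide whether a formula
of such a language, with equality, is satisfiable together with Clark's
equational theory. His proof is a reduction to Rabin's tree theorem. This note
gives a short direct proof, which assumes only the completeness and
L\"owenheim--Skolem theorems. A variant of the resulting algorithm runs in
elementary time.
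\end{abstract}

\noindent{\em Keywords:} Clark's completion, monadic languages, decidability,
free groups, tilings

\section{Introduction}

The completion semantics \cite{clark} of general monadic programs was shown to
be decidable by Haykazyan \cite{haykazyan}. His main theorem says that, in a
finite monadic language, one can decide whether a formula has a model satisfying
Clark's equational theory $CET$. He classifies the components of the models of
$CET$, encodes the countable models as sets of nodes of an infinite tree, and
defines a suitable class of codes by a formula. The decision itself is left to
Rabin's theorem on the monadic second-order theory of that tree \cite{rabin}.
This is a deep result, and the theory it decides is not elementary recursive
\cite{meyer}.

We prove the same theorem without second-order logic, without automata and
without classifying models. A countable model of $CET$ is a forest, so it embeds
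in a free group. There the functions are invertible, and a sentence can do no
more than count local patterns up to a threshold. A sufficiently large ball
already shows the right counts, and the patterns that occur infinitely often
suffice to continue it to the whole group. Hence every satisfiable formula has a
finite certificate, while every unsatisfiable one has a refutation.

Several ingredients come from earlier work. Naming elements by words in the
functional symbols, their inverses and one extra letter is an idea of
\cite{haykazyan}; we let these words multiply as group elements. The quantifier
elimination in Proposition~\ref{count} is that of Durand and Grandjean
\cite{durand} for bijective functions, a syntactic form of Hanf's locality lemma
\cite{hanf}. Jeandel and Theyssier \cite{jeandel} use Hanf's lemma to count
patterns in colourings of the plane. Proposition~\ref{tiles} is the usual block
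recoding of symbolic dynamics, and condition (a) on our certificates is
Piantadosi's criterion for tiling a free group \cite{piantadosi}; see
\cite{bitar} for both. All of these facts are proved below in the form needed.
The contribution of this note is to combine them, by a pigeonhole argument that
takes care of the counts, into a replacement for Rabin's theorem.

Section 2 fixes the notation, and Section 3 moves the problem into a free group.
The theorem is proved in Section 4. Section 5 discusses the running time.

\section{Preliminaries}

A {\em finite monadic language} $\mathcal L$ has constant symbols $c_1, \dots,
c_k$, unary functional symbols $f_1, \dots, f_n$ and unary predicate symbols
$p_1, \dots, p_m$, where $k, n, m \ge 0$. Formulas may contain equality. The
theory $CET_{\mathcal L}$ consists of the equality axioms and the universal
closures of the following {\em freeness axioms}:
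\begin{enumerate}
\item[(1)] $f_i(x) = f_i(y) \to x = y$ and $f_i(x) \neq c_j$ for all $i, j$, and
$f_i(x) \neq f_j(y)$ and $c_i \neq c_j$ for $i \neq j$;
\item[(2)] $f_{i_1}(\dots f_{i_l}(x) \dots) \neq x$ for all $l \ge 1$ and all
$i_1, \dots, i_l$.
\end{enumerate}
The equality axioms make $=$ a congruence, so by passing to a quotient we may
always interpret it as identity. There are finitely many axioms in (1), and we
write $E$ for their conjunction.

A {\em general program} $P$ consists of finitely many clauses $A \gets L_1,
\dots, L_l$, with $A$ an atom and $L_1, \dots, L_l$ literals. A {\em query} is
the existential closure of a conjunction of literals. The completion of $P$ is
$comp_{\mathcal L}(P) = c_{\mathcal L}(P) \cup CET_{\mathcal L}$, where
$c_{\mathcal L}(P)$ is the set of completed definitions of the predicate symbols
\cite{clark}. We only need to know that $c_{\mathcal L}(P)$ is a finite set of
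$\mathcal L$-sentences, computable from $\mathcal L$ and $P$.

We use two facts from logic. A satisfiable theory in a finite language has a
countable (possibly finite) model, by the L\"owenheim--Skolem theorem. A theory
is unsatisfiable exactly when a contradiction can be formally derived from it,
by the completeness theorem.

Let $G$ be the free group on $f_1, \dots, f_n$ and one more letter $f_0$. Its
elements are the reduced words over $S = \{f_0^{\pm 1}, \dots, f_n^{\pm 1}\}$,
that is, the words in which no letter stands next to its inverse. The {\em ball}
$B_R$ is the finite set of reduced words of length at most $R$. Joining $a$ to
$sa$, for all $a \in G$ and $s \in S$, makes $G$ a tree. We take the empty word
$1$ as its root, so the parent of a nonempty word is obtained by deleting its
leftmost letter.

\section{Models of Clark's Equational Theory in a Free Group}

\begin{proposition}
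\label{embed}
If $\mathcal M$ is a countable model of $CET_{\mathcal L}$ with domain $M$, then
there is an injection $e : M \to G$ such that $e(f_i^{\mathcal M}(a)) = f_i\,
e(a)$ for all $a \in M$ and $i = 1, \dots, n$.
\end{proposition}

\begin{proof}
For all $a$ and $i$, draw an edge labelled $f_i$ from $a$ to $f_i^{\mathcal
M}(a)$. By (1), at most one edge enters each vertex. Suppose that the graph has
a cycle when directions are ignored, counting loops and pairs of parallel edges
as cycles. The cycle has as many edges as vertices, so exactly one of its edges
enters each of its vertices. It is therefore a directed cycle, which contradicts
(2). Thus the graph is a forest.

Choose vertices $b_0, b_1, \dots$, one from each tree of the forest. A step along
an edge labelled $f_i$ {\em reads} $f_i$ if it goes forwards and $f_i^{-1}$ if it
goes backwards. If the unique path from $b_j$ to $a$ reads $s_1, \dots, s_l$,
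put
\[ e(a) = s_l \cdots s_1 f_0^{\,j}. \]
Each $f_i^{\mathcal M}$ is an injective function, so at most one step from a
given vertex reads a given letter. As the path never retraces an edge, the
displayed word is reduced. It determines $j$ and then, step by step, the path.
Hence $e$ is injective. Finally, of the paths to $a$ and to $f_i^{\mathcal
M}(a)$, one extends the other by the edge between these vertices. In either case
$e(f_i^{\mathcal M}(a)) = f_i\, e(a)$.
\end{proof}

A {\em colouring} is a structure with domain $G$ that has the function $a \mapsto
sa$ for each $s \in S$ and arbitrary unary predicates $p_0, p_1, \dots, p_m$.
Here $p_0$ is a new symbol. There are no constants, so every term can be written
as $gx$ with $g \in G$ and $x$ a variable.

\begin{proposition}
\label{translate}
From $\mathcal L$ and an $\mathcal L$-sentence $F$ one can compute a sentence $H$
such that $\{F\} \cup CET_{\mathcal L}$ is satisfiable if and only if $H$ is true
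in some colouring.
\end{proposition}

\begin{proof}
Take new variables $y_0, \dots, y_k$. Obtain $F'$ from $F \land E$ by restricting
all quantifiers to $p_0$ and replacing each $c_j$ by $y_j$. Let $H$ be
\[ \exists y_0 \dots \exists y_k \Bigl( \bigwedge_{j=0}^k p_0(y_j) \land
\bigwedge_{i=1}^n \forall x \bigl(p_0(x) \to p_0(f_i x)\bigr) \land F' \Bigr). \]
It says that $p_0$ is nonempty, is closed under $f_1, \dots, f_n$, and is a model
of $F \land E$ for some choice of the constants. Such a model also satisfies
(2), because $ga \neq a$ in $G$ whenever $g \neq 1$. Conversely, if $\{F\} \cup
CET_{\mathcal L}$ has a model, it has a countable one. Transport that model into
$G$ by Proposition~\ref{embed} and let $p_0$ be its image. The resulting
colouring satisfies $H$.
\end{proof}

\section{Decidability by Finite Certificates}

We first simplify $H$. A {\em counting sentence} has the form $\exists^{\ge l}
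x\, \varphi(x)$, where $\varphi(x)$ is a conjunction of literals $p_i(gx)$ and
$\lnot p_i(gx)$. It states that at least $l$ elements satisfy $\varphi$. Empty
conjunctions and the constants true and false are allowed.

\begin{proposition}
\label{count}
From a sentence $H$ one can compute a Boolean combination $K$ of counting
sentences that is equivalent to $H$ in all colourings.
\end{proposition}

\begin{proof}
We turn every formula into a Boolean combination of atoms and counting
sentences, without adding free variables. For a sentence only counting sentences
can then remain, since every atom contains a variable.

Write $\forall$ as $\lnot \exists \lnot$ and remove the quantifiers from the
inside out. By disjunctive normal form it is enough to treat $\exists x\, C$,
where $C$ is a conjunction of atoms, counting sentences and their negations.
Replace each equation $gx = hx$ by true if $g = h$, and by false otherwise. Move
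the conjuncts in which $x$ is not free outside the quantifier. Every remaining
equation is between terms $gx$ and $hy$, with $y$ a variable other than $x$;
rewrite it as $x = g^{-1}hy$.

If some conjunct is now an equation $x = t$, substitute $t$ for $x$ and drop the
quantifier. Otherwise the formula is
\[ \exists x\, (\varphi(x) \land x \neq t_1 \land \dots \land x \neq t_l), \]
with $\varphi$ as in a counting sentence and $x$ absent from $t_1, \dots, t_l$.
It says that $\varphi$ has more solutions than it has among the values of $t_1,
\dots, t_l$. So it is equivalent to
\[ \bigwedge_{I \subseteq \{1, \dots, l\}} \Bigl( \Bigl( \bigwedge_{i \in I}
\varphi(t_i) \land \bigwedge_{i, j \in I,\ i < j} t_i \neq t_j \Bigr) \to
\exists^{\ge |I|+1} x\, \varphi(x) \Bigr). \qedhere \]
\end{proof}

Fix such a $K$, written with the single variable $x$. Choose $r, N \ge 1$ so that
$g \in B_r$ for every term $gx$ in $K$, and $l \le N$ for every quantifier
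$\exists^{\ge l}$ in $K$. A {\em tile} is a subset of the finite set of atoms
\[ \{p_i(gx) : 0 \le i \le m,\ g \in B_r\}. \]
We regard a tile as the truth assignment that makes just its members true. For
tiles $\tau, \sigma$ and $s \in S$, write $\tau \to_s \sigma$ if
\[ p_i(gsx) \in \tau \iff p_i(gx) \in \sigma \qquad \text{for all $i$ and all
$g$ with $g, gs \in B_r$.} \]
Note that $\tau \to_s \sigma$ is the same condition as $\sigma \to_{s^{-1}}
\tau$. A {\em tiling} of $A \subseteq G$ is a family of tiles $(\tau_a)_{a \in
A}$ with $\tau_a \to_s \tau_{sa}$ whenever $s \in S$ and $a, sa \in A$. It {\em
satisfies} a counting sentence $\exists^{\ge l} x\, \varphi(x)$ of $K$ if
$\tau_a$ makes $\varphi$ true for at least $l$ elements $a \in A$. This gives $K$
a truth value in every tiling.

\begin{proposition}
\label{tiles}
The sentence $K$ is true in some colouring if and only if some tiling of $G$
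satisfies it.
\end{proposition}

\begin{proof}
Given a colouring, let $\tau_a$ consist of the atoms $p_i(gx)$, $g \in B_r$, that
are true at $x = a$. This is a tiling because $(gs)a = g(sa)$, and it gives $K$
the same truth value as the colouring does.

Every tiling $(\tau_a)$ of $G$ arises in this way. Indeed, define a colouring by
letting $p_i(a)$ hold if $p_i(x) \in \tau_a$. For a reduced word $g = s_l \cdots
s_1$ in $B_r$ we have
\[ p_i(gx) \in \tau_a \iff p_i(s_l \cdots s_2 x) \in \tau_{s_1 a} \iff \cdots
\iff p_i(x) \in \tau_{ga}, \]
and the last statement means that $p_i(ga)$ holds.
\end{proof}

A {\em certificate} for $K$ is a tiling $(\tau_a)$ of some ball $B_R$ that
satisfies $K$, together with a set $X$ of tiles such that
\begin{enumerate}
\item[(a)] for all $\tau \in X$ and $s \in S$ there is $\sigma \in X$ with $\tau
\to_s \sigma$;
\item[(b)] $\tau_a \in X$ for every word $a$ of length $R$;
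\item[(c)] every tile of $X$ occurs at least $N$ times in $B_R$.
\end{enumerate}
A certificate is a finite object, and all these requirements can be checked
effectively.

\begin{proposition}
\label{certificate}
Some tiling of $G$ satisfies $K$ if and only if $K$ has a certificate.
\end{proposition}

\begin{proof}
Both directions use one observation. Suppose that a tiling of $G$ has property
(c) and uses only tiles from $X$ outside $B_R$. Then it agrees with its
restriction to $B_R$ on every counting sentence $\exists^{\ge l} x\, \varphi(x)$
of $K$, and hence on $K$. For if some tile of $X$ makes $\varphi$ true, both
counts are at least $N \ge l$, and otherwise the two counts are equal.

Given a certificate, extend its tiling outwards, one level at a time. By (b) the
words of length $R$ carry tiles from $X$. Whenever $\tau_a \in X$ has been placed
on the outermost level, use (a) to give each child $sa$ a tile $\tau_{sa} \in X$
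with $\tau_a \to_s \tau_{sa}$. Every edge of the tree $G$ joins a parent to a
child, so the result is a tiling of $G$. By the observation it satisfies $K$.

Conversely, take a tiling of $G$ that satisfies $K$, and let $X$ be the set of
tiles that occur in it infinitely often. Let $\tau \in X$ and $s \in S$. There
are infinitely many elements $sa$ with $\tau_a = \tau$, and only finitely many
tiles, so infinitely many of these elements carry the same tile $\sigma$. This
proves (a). Only finitely many elements carry a tile that is not in $X$. So for
large $R$ all words of length at least $R$ carry tiles from $X$, and (c) holds.
By the observation, the restriction to $B_R$ satisfies $K$. Together with $X$ it
is a certificate.
\end{proof}

We can now prove the main theorem of \cite{haykazyan}.

\begin{theorem}
\label{main}
It is decidable, given a finite monadic language $\mathcal L$ and an $\mathcal
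L$-formula $F$ in which equality may occur, whether $\{F\} \cup CET_{\mathcal L}$
is satisfiable.
\end{theorem}

\begin{proof}
Replace $F$ by its existential closure, and compute $H$ and $K$ by Propositions
\ref{translate} and \ref{count}. Search in parallel for a certificate for $K$ and
for a derivation of a contradiction from the recursive set $\{F\} \cup
CET_{\mathcal L}$. By Propositions \ref{translate}--\ref{certificate}, the first
search succeeds exactly when this set is satisfiable. By the completeness
theorem, the second succeeds exactly when it is not.
\end{proof}

\begin{corollary}
Given a finite monadic language $\mathcal L$, and a general program $P$ and a
query $Q$ in $\mathcal L$, one can decide both whether $comp_{\mathcal L}(P)
\models Q$ and whether $comp_{\mathcal L}(P) \models \lnot Q$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to $\lnot Q \land \bigwedge c_{\mathcal L}(P)$ and to $Q
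\land \bigwedge c_{\mathcal L}(P)$.
\end{proof}

\section{Conclusion}

The parallel search keeps the proof short but gives no time bound. We close by
showing that the existence of a certificate can also be tested directly, which
makes the algorithm elementary.

Try each set $X$ that satisfies (a). The {\em cone} of depth $d$ at $a \in G$
consists of $a$ and its first $d$ generations of descendants. Its shape depends
only on $d$ and on the leftmost letter $s$ of $a$, where we put $s = 1$ if $a =
1$. Consider the tilings of such cones whose last generation carries only tiles
from $X$. Let $Y_d$ be the set of their triples $(s, \tau_a, u)$, where $u$
records how often each tile occurs, truncated at $N$. A cone of depth $d + 1$
consists of $a$ and disjoint cones of depth $d$ at its children, which interact
only through the edges at $a$. So $Y_{d+1}$ is computed from $Y_d$ by matching
tiles along these edges and adding truncated counts. This rule does not depend
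on $d$, so we can stop as soon as a set $Y_d$ repeats. A certificate with the set
$X$ exists exactly when some $Y_d$ contains a triple $(1, \tau, u)$ in which $u$
equals $N$ on $X$ and makes $K$ true.

Let $\ell$ bound $n + m + 2$ and the length of $H$; it can be taken polynomial in
the size of the input. Proposition~\ref{count} removes at most $\ell$
quantifiers, and each removal at most triples the length of the words. Thus no
word is longer than $\ell\, 3^\ell$. Treat conjunctions and disjunctions as sets,
so that nothing is repeated. Then $N$ and the number of atoms are at most doubly
exponential in $\ell$, and the numbers of tiles and of counting sentences are at
most triply exponential. One more exponential bounds the size of the normal
forms, the number of sets $X$ and the number of triples, and a fifth bounds the
number of distinct sets $Y_d$. Hence the problem of Theorem~\ref{main} can be
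solved in time bounded by a tower of exponentials of fixed height. This estimate
is crude, and we do not determine the exact complexity, which was left open in
\cite{haykazyan}.

\end{document}
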